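# The Price of Pruning in $k$-means++ and $k$-means++ Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means∥ algorithm samples more than $k$ centers, weights them, and prunes them to $k$ with $k$-means++. Experiments suggest that pruning is the reason it outperforms $k$-means++. We show that the worst case goes the other way. While $k$-means++ has approximation ratio $2\ln k+O(1)$, both $k$-means∥ and its sequential version have ratio at least $(4+\sqrt5-o(1))\ln k$, however much they oversample. On some data sets, $k$-means++ finds a $(2+o(1))$-approximation and these algorithms lose a factor of $3\ln k$. We also determine the exact price of pruning a $k$-means++ sample with an arbitrary $\beta$-approximation algorithm, $\beta>1$. As the oversampling factor grows, the ratio tends to $1+(1+(1+\sqrt2)\sqrt\beta)^2$.

## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data points to their nearest centers. The standard way to obtain an initial solution is $k$-means++ (Arthur and Vassilvitskii, 2007), which draws centers one at a time with probability proportional to their current cost. Its original guarantee of $8(\ln k+2)$ was improved to $5(\ln k+2)$ by Makarychev, Reddy, and Shan (2020). Reddy (2026) showed that the true ratio lies between $2\ln k+2$ and $2\ln k+4$.

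The scalable variant $k$-means∥ (Bahmani et al., 2012) has two stages. It first samples about $\ell$ centers in each of $T$ rounds and moves every data point to its nearest sampled center. It then *prunes* the sample by clustering the moved points, usually with $k$-means++.

In experiments, $k$-means∥ gives slightly better solutions than $k$-means++. To find out why, Makarychev, Reddy, and Shan introduced *Bi-Criteria $k$-means++ with Pruning*, whose first stage draws $m=k+\Delta$ centers sequentially. It performed just like $k$-means∥, and they attributed the advantage to oversampling and pruning. Their theorems on oversampling concern only the first stage. This leaves a natural question: does the guarantee for $k$-means++ survive pruning, or even improve?

**Our contributions.** We show that it does not survive. We call a first stage *standard with budget $m$* if it is either $k$-means++ with $m\ge 2k$ centers, or $k$-means∥ with $\ell\ge k$, $T\ge3$ and $m=\ell T$.

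**Theorem 1.1.** *Consider any standard first stage followed by pruning with $k$-means++. There are data sets $X$ and $X'$ for which the following hold with probability $1-o(1)$ as $k\to\infty$, uniformly in $m,\ell,T$.*

*I. On $X$, the algorithm has cost at least $(4+\sqrt5-o(1))\ln k\cdot\mathrm{OPT}_k(X)$.*

*II. On $X'$, the algorithm has cost at least $3\ln k\cdot \mathrm{OPT}_k(X')$, while $k$-means++ has cost at most $(2+o(1))\,\mathrm{OPT}_k(X')$.*

Since $4+\sqrt5\approx6.236$, pruning more than triples the worst-case ratio, and even the bound $5(\ln k+2)$ fails for $k$-means∥. A shortage of rounds is not the cause: $T$ may be arbitrarily large, and our data sets have $\mathrm{OPT}_1/\mathrm{OPT}_k=O(k\log k)$.

Bahmani et al. allow any $\beta$-approximation algorithm in the second stage and prove an $O(\beta)$ guarantee. We find the exact dependence on $\beta$ for a large constant oversampling factor. Let
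$$L=1+\sqrt2,\qquad \rho(\beta)=1+\big(1+L\sqrt\beta\big)^2,$$
and let $Z$ be the multiset of moved points.

**Theorem 1.2.** *For all $\beta>1$ and $\varepsilon>0$ there is a $t_0$ with the following property. Let $t\ge t_0$, let $k$ be sufficiently large, and consider a standard first stage with budget $tk$. Then there are a data set $X$ and a set $C$ of at most $k$ centers such that*
$$\mathrm{cost}(X,C)\ge(\rho(\beta)-\varepsilon)\,\mathrm{OPT}_k(X),$$
*although $\mathrm{cost}(Z,C)\le\beta\,\mathrm{OPT}_k(Z)$ with probability at least $1-\varepsilon$.*

**Theorem 1.3.** *Let $k\ge2$ and $\beta\ge1$. Suppose that the first stage is $k$-means++ with $m\ge64k$ centers, and that the second stage returns $C$ with $\mathbb E[\mathrm{cost}(Z,C)\mid Z]\le\beta\,\mathrm{OPT}_k(Z)$. Then*
$$\mathbb E[\mathrm{cost}(X,C)]\le\big(1+O((k/m)^{1/3})\big)\,\rho(\beta)\,\mathrm{OPT}_k(X).$$

Thus the best guarantee that follows from a nearly optimal second stage tends to $\rho(1)=7+4\sqrt2\approx12.66$.

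The usual analysis, which goes back to Guha et al. (2003), applies the triangle inequality twice. It gives $(\sqrt\gamma+\sqrt\beta(1+\sqrt\gamma))^2$ when the first stage has bi-criteria ratio $\gamma$. The bound of Kaplan and Naori (2026) on $\gamma$ tends to $2.618\ldots$ as $m/k$ grows. The table compares the resulting limits with ours.

| Second stage | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $\beta$-approximation, $\beta\to1$ | $17.94$ | $12.66$ | $12.66$ |
| $k$-means++ | $13.71\ln k$ | $11.66\ln k$ | $6.236\ln k$ |

We do not determine the exact constant in the second row. Theorem 1.3 is proved only for the sequential first stage, and Theorem 1.2 does not cover an exact solver. Our lower bounds are asymptotic and high-dimensional, so they do not contradict the experiments.

**Other related work.** Oversampling was analyzed by Aggarwal, Deshpande, and Kannan (2009), Ailon, Jaiswal, and Monteleoni (2009), and Wei (2016). Bachem, Lucic, and Krause (2017) and Rozhoň (2020) proved upper and lower bounds on the number of rounds of $k$-means∥. Those lower bounds concern the first stage. Ackermann et al. (2012) showed that the weighted sample is a coreset when $m/k$ is exponential in the dimension. We know of no earlier result showing that pruning increases the approximation ratio.

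In Section 4 we turn wasted centers into cost by adding many isolated points. This device comes from the lower bounds for $k$-means++ of Arthur and Vassilvitskii (2007), Brunsch and Röglin (2013), and Makarychev, Reddy, and Shan (2020). The new ingredient is a point set that the first stage spreads out.

## 2 Preliminaries

Data sets are finite multisets in Euclidean space, and a *site* is a location that holds at least one point. We write $d(x,C)=\min_{c\in C}\|x-c\|$ and $\mathrm{cost}(Y,C)=\sum_{x\in Y}d(x,C)^2$. The least cost of $Y$ with $j$ centers is $\mathrm{OPT}_j(Y)$. We assume $\mathrm{OPT}_k(X)>0$.

If $\mu$ is the centroid of $Y$, then
$$\mathrm{cost}(Y,\{z\})=\mathrm{OPT}_1(Y)+|Y|\,\|\mu-z\|^2,\qquad \mathrm{OPT}_1(Y)=\frac1{2|Y|}\sum_{x,y\in Y}\|x-y\|^2. \tag{1}$$
Suppose that every point of $Y$ is at squared distance at least $2q$ from all but at most $u$ points of $Y$. Applying the second identity to each cluster gives
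$$\mathrm{OPT}_j(Y)\ge q\,(|Y|-ju). \tag{2}$$

**The algorithms.** Both first stages start with a uniformly random point. Given the current centers $S$, $k$-means++ adds one point, choosing $x$ with probability $d(x,S)^2/\mathrm{cost}(X,S)$. A round of $k$-means∥ adds every $x$ independently with probability $\min\{1,\ell\, d(x,S)^2/\mathrm{cost}(X,S)\}$. Nothing is added once the cost is zero.

Let $s(x)$ be a nearest center to $x$ at the end of the first stage. The second stage receives only the multiset $Z=\{s(x):x\in X\}$.

**Known results.** We use three facts about $k$-means++.

* With $k+\Delta$ centers, its expected cost is at most $5(1+\frac{k}{e(\Delta-1)})\mathrm{OPT}_k$ (Makarychev, Reddy, and Shan, 2020, Theorem 5.1). For $\Delta=k\ge2$, this is at most $9\,\mathrm{OPT}_k$.
* After the first center, it can be run as an *exponential race* (ibid., Section 7). Every point has an independent exponential threshold with mean $1$. It becomes a center when the integral of its cost over time reaches that threshold.
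* With $k$ centers, its expected cost is at most $(2\ln k+4)\mathrm{OPT}_k$ (Reddy, 2026, Corollary 1.2; Lemma 3.1 there covers multisets). Substituting this $\beta$ in Theorem 1.3 gives the bound $(6+4\sqrt2+o(1))\ln k$ in the table.

## 3 General framework

Both lower bounds use a point set in which a few points are very likely to be sampled and then attract all the others.

In Sections 3–5, $p$ is a large integer, $h=p^3$, $\eta=1/p$, and $k$ is sufficiently large in terms of $p$, $\beta$ and $t$. Constants in $O(\cdot)$ depend at most on $\beta$. Constants in $O_p(\cdot)$ may also depend on $p$ and $t$.

A *trap* has $N$ sites called *attractors*, where $m/(2p^2)\le N\le 2m/p^2$. Each attractor holds $p^2$ points and owns $h$ further sites, each of which holds one *bulk point*. So there are $W=Nh$ bulk points, with $mp/2\le W\le2mp$, and the attractors hold only $W/p$ points in total. We require three properties.

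* **(T1)** Distinct sites are at distance at least $1$, and the diameter is $O_p(1)$.
* **(T2)** Every bulk point is within distance $2$ of its attractor and is strictly closer to it than to any other site.
* **(T3)** For some $D=O(1)$, the minimum number of points within distance $D$ of a site tends to infinity with $k$.

Let $X$ consist of a trap and possibly some outside points, all at distance more than $2$ from the trap. Call a run of the first stage *timely* if it selects a point of the trap and all outside points while at least $2\lceil m/5\rceil$ draws, or $T-1$ rounds, remain.

**Lemma 3.1.** *The probability that the run is timely and yet moves fewer than $(1-p^{-1/2})W$ bulk points to their attractors is $O(p^{-1/2})$.*

*Proof.* Split the rest of a timely run into two phases, each with at least $m/5$ draws or $T/5$ rounds. Consider a set of trap sites that holds $u$ points. By (T1), its cost is at least $u$ as long as it contains no center. If the total cost at the start of a phase is at most $\Phi$, the set therefore ends the phase without a center with probability at most
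$$\exp(-mu/(5\Phi)). \tag{3}$$

In the first phase, $\Phi=O_p(W)=O_p(m)$. By (T3) and (3), each site ends this phase within distance $D$ of a center with probability $1-o(1)$. The sites that do not have expected total cost $o(W)$. So with probability $1-o(1)$, the total cost is now at most $3D^2W$.

On this event, (3) with $u=p^2$ shows that the second phase misses a given attractor with probability at most $\exp(-p/(30D^2))$. Also, the expected number of centers in the whole run is at most $m+1=O(W/p)$.

By (T2), a bulk point is moved to its attractor unless it is selected or its attractor is missed. The expected number of exceptions in timely runs is thus $O(W/p)$. Markov's inequality finishes the proof. ∎

## 4 Lower bound for pruning with $k$-means++

### 4.1 Proof overview of Theorem 1.1

Take orthonormal vectors $e_j$ and $f_i$, with far more indices $i$ than $j$. Put bulk points at $e_j+f_i$ and attractors at $(2-\eta)f_i$. The few centers $e_j$ serve the bulk at cost $1$ per point, and $k$-means++ soon reaches cost $2$ per point.

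The first stage moves nearly every bulk point to its attractor. That attractor is at squared distance about $6$ or more from all sites with a different index $i$. Hence the second stage spends centers on the trap three times as fast as $k$-means++ would on the original data. We add isolated points that need almost all of the $k$ centers, so each wasted center leaves one of them unserved. The construction below refines this example and raises $6$ to $4+\sqrt5$.

### 4.2 The data set

Let
$$b=\sqrt5-1,\qquad g=p^2h+h-1,\qquad k_0=\binom g{h-1},\qquad K=pk_0.$$
Then $\binom gh=pK$. Choose an integer $R$ such that $N=pKR$ lies in the range required of a trap. For every $h$-element set $A\subseteq[g]$ and every $r\in[R]$, define an attractor and its bulk points by
$$z_{A,r}=b\mathbf 1_A+(2-\eta)f_{A,r},\qquad x_{A,r,i}=b\mathbf 1_A-e_i+f_{A,r}\quad(i\in A).$$
Here all vectors $e_i$ and $f_{A,r}$ are orthonormal, and $\mathbf 1_A=\sum_{i\in A}e_i$. We call $A$ the *label* of these sites.

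A bulk point is at squared distance $1+(1-\eta)^2<2$ from its attractor. All other pairs of sites are at squared distance at least $2$. The squared diameter is $O(h)$, sites with the same label are within distance $3$, and $R\to\infty$. So these sites form a trap.

Let $v=1+(b-1)^2=10-4\sqrt5$ and $\sigma=vW$. We need three more distance estimates.

* **(a)** Group the bulk points by the set $A\setminus\{i\}$. This gives $k_0$ groups of equal size. Every point of a group is at squared distance $v$ from $b\mathbf 1_{A\setminus\{i\}}$, and at most $2v$ from every other point of the group.
* **(b)** Bulk points with different labels are at squared distance at least $2(b-1)^2+2=2v$.
* **(c)** The squared distance from an attractor to any site with a different label is at least
$$b^2+(b-1)^2+(2-\eta)^2+1\ \ge\ 20-6\sqrt5-4\eta\ =\ (4+\sqrt5)v-4\eta.$$

For (b) and (c), let $A\ne A'$ be the labels. Count one coordinate in $A\setminus A'$, one in $A'\setminus A$, and the two $f$-coordinates.

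Now let $\alpha=\sigma\ln k/K$. Add $n=k-k_0-J$ *light points* $\sqrt{\alpha/2}\,(u_j-u_0)$, $j\in[n]$, where $u_0,\dots,u_n$ are orthonormal and orthogonal to the trap. We take $J=0$ for $X$ and $J=3K$ for $X'$. The light points are at squared distance $\alpha$ from each other, and between $\alpha$ and $\alpha+O_p(1)$ from the sites of the trap. Since $K$ depends only on $p$, we have $\alpha/W\to\infty$.

**Lemma 4.1.** *For both data sets, $\mathrm{OPT}_k=(1\pm O(1/p))\sigma$.*

*Proof.* For the upper bound, use the light points and the $k_0$ centers from (a). The attractors contribute $O(W/p)$.

A cluster that contains a light point and any other point costs at least $\alpha/2>2\sigma$. So the light points are singletons in an optimal solution, and the trap has at most $k-n\le4K$ clusters. Each label belongs to $W/(pK)$ bulk points. By (b) and (2), the cost is at least $(1-4/p)\sigma$. ∎

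### 4.3 Analysis of the two stages

**Lemma 4.2.** *The first stage is timely with probability $1-O(1/p)$.*

*Proof.* Since $n/W\le2/p$, the first center lies in the trap with probability $1-O(1/p)$. From then on, the trap costs $O_p(W)=o(\alpha)$.

For $k$-means∥, the total cost before the first round is at most $n\alpha+O_p(W)\le k\alpha$. As $\ell\ge k$, this round selects every light point.

For $k$-means++, suppose that $j$ light points remain. The expected number of draws in the trap before the next light point is $O_p(W)/(j\alpha)$. The sum over $j$ is $O_p(1)$. So with probability $1-o(1)$, all light points are selected within $k+\sqrt k$ draws. As $m\ge2k$, enough draws remain. ∎

**Lemma 4.3.** *With probability $1-O(p^{-1/2})$, the second stage places at least $M=(4+\sqrt5-O(p^{-1/2}))K$ centers in the trap.*

*Proof.* By Lemmas 3.1 and 4.2, we may assume that $Z$ contains each light point once, and that $(1-p^{-1/2})W$ bulk points have moved to their attractors. We may also assume that the second stage starts in the trap. Run its exponential race, ignoring the limit of $k$ centers, until time
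$$\tau=(1-1/p)\frac{\ln k}{\alpha}=(1-1/p)\frac K\sigma.$$

While the trap has at most $7K$ centers, their labels account for at most $7W/p$ bulk points. By (c), the trap's cost in $Z$ is then at least $(4+\sqrt5-O(p^{-1/2}))\sigma$. So the number of its centers at time $\tau$ stochastically dominates the minimum of $7K$ and a Poisson variable with mean $(4+\sqrt5-O(p^{-1/2}))K$. Since $K\ge p^2$, Chebyshev's inequality shows that this number is at least $M$ with probability $1-O(1/p)$.

A light point is still unselected at time $\tau$ if its threshold exceeds $(\alpha+O_p(1))\tau$. These events are independent, and each has probability at least $k^{-1+1/p}/2$. So with probability $1-o(1)$, more than $7K$ light points are unselected at time $\tau$.

When the trap receives its $M$-th center, the race has therefore selected at most $n-7K+M\le k$ centers. Hence all $M$ belong to the output. ∎

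*Proof of Theorem 1.1.* On the event of Lemma 4.3, at least $n-(k-M)=M-k_0-J$ light points are not in the output. Each costs at least $\alpha$, so the total cost is at least
$$\big(4+\sqrt5-J/K-O(p^{-1/2})\big)\,\sigma\ln k .$$
By Lemma 4.1, this gives both lower bounds; for $X'$, note that $1+\sqrt5>3$.

It remains to analyze $k$-means++ on $X'$. Its first center lies in the trap with probability $1-O(1/p)$. Run the race until time $\tau'=(1+1/p)K/\sigma$. With probability at least $1-k^{-1/p}$, all light points are selected by then.

Attach every attractor to the group of one of its bulk points. At most $2k_0$ centers are the first bulk center or the first attractor center of their group. By (a), all other centers of the trap arrive at total rate at most $2\sigma+O(W/p)$. So with probability $1-O(1/p)$, the trap has at most $3K$ centers at time $\tau'$. In that case, every center selected by time $\tau'$ belongs to the output.

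The groups that have a bulk center at time $\tau'$ cost at most $2\sigma+O(W/p)$ in total. A given group has none with probability at most $\exp(-\tau'W/k_0)\le e^{-p/2}$. Such groups have expected total cost $O(p^3e^{-p/2}W)$. Hence the output costs at most $(2+O(1/p))\sigma$ with probability $1-O(1/p)$.

All estimates are uniform in $m,\ell,T$. Letting $p$ grow sufficiently slowly with $k$ completes the proof. ∎

## 5 Lower bound for pruning with a $\beta$-approximation

We now build a trap in which the first stage moves each bulk point almost directly away from a good center, multiplying its distance by $L$. A second family of centers lies beyond the attractors. It is acceptable for $Z$ and poor for $X$.

*Proof of Theorem 1.2.* Fix $\beta'\in(1,\beta)$ with $\rho(\beta')>\rho(\beta)-\varepsilon/2$. Let $\lambda=L\sqrt{\beta'}$ and $b=L+\sqrt2\lambda$. Take $p$ large and $t\ge t_0=p^3$, and let $g=h\lceil t/p^2\rceil+h-1$. Let $\nu$ be the largest integer with
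$$k_0:=\binom\nu g\binom g{h-1}\le k .$$
As $k\to\infty$, we have $\nu\to\infty$ and $k_0\ge k/2$.

**The data set.** Consider all pairs $(G,A)$ with $G\subseteq[\nu]$, $|G|=g$, and $A\subseteq\mathbb Z_g$, $|A|=h$. Number the elements of $G$ by $\mathbb Z_g$, and let $j=j(G,A)$ be the element with number $\sum_{i\in A}i$. Replacing one element of $A$ by another always changes $j$. Define attractors and bulk points in $\mathbb R^\nu\times\mathbb R^g$ by
$$z_{G,A}=\big(b\mathbf 1_G-Le_j,\ L\mathbf 1_A\big),\qquad x_{G,A,i}=\big(b\mathbf 1_G-(1+\eta)e_j,\ L\mathbf 1_{A\setminus\{i\}}+e_i\big)\quad(i\in A).$$
The number of attractors is $N=k_0\lceil t/p^2\rceil$. It lies in the required range and is at least $kp/2$.

*Distinct attractors are at distance at least $2L$.* If $G\ne G'$, two coordinates differ by at least $b-L\ge\sqrt2L$. If $G=G'$, then either $|A\triangle A'|\ge4$, or $|A\triangle A'|=2$ and $j\ne j'$. In both cases, four coordinates differ by $L$.

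*Distinct bulk points are at distance at least $2$.* There are three cases.

* If $G\ne G'$, some coordinate differs by at least $b-2>2$.
* If $A\setminus\{i\}\ne A'\setminus\{i'\}$, two coordinates differ by at least $L-1=\sqrt2$.
* Otherwise $i\ne i'$ and $j\neq j'$, so four coordinates differ by at least $1$.

A bulk point is at squared distance $(\sqrt2-\eta)^2+2<4$ from its attractor. Its distance to any other attractor is thus at least $2L-2>2$. The squared diameter is $O(g)$. This proves (T1) and (T2). Replacing one element of $G$ moves a site by $O(1)$, and there are at least $\nu-g$ ways to do so. This proves (T3).

Let $X$ be this trap. The $k_0$ centers $(b\mathbf 1_G,L\mathbf 1_B)$ with $|B|=h-1$ serve each bulk point at cost at most $(1+\eta)^2+1$, and each attractor point at cost at most $2L^2$. Hence
$$\mathrm{OPT}_k(X)\le(2+O(1/p))W. \tag{4}$$

**The poor solution.** Let
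$$C=\{(b\mathbf 1_H,\ L\mathbf 1_{A'}):\ |H|=g-1,\ |A'|=h\}.$$
It has $Ng/(\nu-g+1)\le k$ elements. Compare $x_{G,A,i}$ with any of them. A coordinate in $G\setminus H$ differs by at least $b-1-\eta=\sqrt2(1+\lambda)-\eta$. A coordinate in $A'\setminus(A\setminus\{i\})$ differs by at least $\sqrt2$. Therefore
$$\mathrm{cost}(X,C)\ge\big(2\rho(\beta')-O(1/p)\big)W.$$
Together with (4), this is the required lower bound.

**Its cost on $Z$.** There are no outside points, so every run is timely. By Lemma 3.1, with probability $1-O(p^{-1/2})$, at least $(1-p^{-1/2})W$ bulk points move to their attractors. Every attractor is within distance $b-L=\sqrt2\lambda$ of $C$, and every site is within distance $O(1)$ of $C$. Thus
$$\mathrm{cost}(Z,C)\le\big(2L^2\beta'+O(p^{-1/2})\big)W.$$
Apply (2) to these moved bulk points, with $q=2L^2$ and $u=h$. Since $kh\le2W/p$, we get
$$\mathrm{OPT}_k(Z)\ge2L^2\big(1-p^{-1/2}-2/p\big)W.$$
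For large $p$, the ratio of these two bounds is less than $\beta$. ∎

## 6 A matching upper bound

### 6.1 Proof overview of Theorem 1.3

We first show that, up to a small total error, the sample eventually comes within $\sqrt2$ times each point's optimal distance. Moving the points then increases their distances to the optimal centers by a factor of at most $L$. At this stage, the triangle inequality would give the ratio $(\sqrt2+L\sqrt\beta)^2$, which exceeds $\rho(\beta)$.

For that bound to be tight, the points moved to a center $z$ must lie close to each other. Such points are likely to be sampled themselves. Sampling one of them lowers both their cost and the cost of $z$, and we show that these savings close the gap.

### 6.2 Distances to the sample

Let $S_i$ be the first $i$ centers, $d_i(x)=d(x,S_i)$, and $\Phi_i=\sum_xd_i(x)^2$. Let $r(x)$ be the distance from $x$ to a fixed optimal set of $k$ centers. Define
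$$\Xi_i=\sum_x\big(d_i(x)^2-2r(x)^2\big)^+,\qquad R_i=\sum_{x,y}d_i(y)^2\big(d_i(x)^2-\|x-y\|^2\big)^+ .$$
Both are non-increasing in $i$. By the sampling rule, with $0/0=0$,
$$\mathbb E[\Phi_i-\Phi_{i+1}\mid S_i]=R_i/\Phi_i. \tag{5}$$

**Lemma 6.1.** *If $m_0\ge4k$, then $\mathbb E[\Xi_{m_0}]\le18\sqrt{k/m_0}\;\mathrm{OPT}_k(X)$.*

*Proof.* Let $w_x=(d_i(x)^2-2r(x)^2)^+$. We weight pairs by $w_{xy}=\min\{w_x,w_y\}$, much as in the proof of Lemma 4.1 of Makarychev, Reddy, and Shan (2020). The matrix $(w_{xy})$ is positive semidefinite. So for an optimal cluster $P$ with center $c$, we have $\sum_{x,y\in P}w_{xy}\langle x-c,y-c\rangle\ge0$. Since $d_i(y)^2\ge w_{xy}$, the pairs in $P$ contribute to $R_i$ at least
$$\sum_{x,y\in P}w_{xy}\big(d_i(x)^2-\|x-y\|^2\big)\ge\sum_{x,y\in P}w_{xy}\,\frac{w_x+w_y}2\ge\frac12\Big(\sum_{x\in P}w_x\Big)^2 .$$
Hence $R_i\ge\Xi_i^2/(2k)$. By (5) and the Cauchy–Schwarz inequality,
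$$\mathbb E[\Xi_i]^2\le2k\,\mathbb E[\Phi_i]\,\mathbb E[\Phi_i-\Phi_{i+1}].$$
Sum over $2k\le i<m_0$ and use $\mathbb E[\Phi_{2k}]\le9\,\mathrm{OPT}_k(X)$. This gives $(m_0-2k)\,\mathbb E[\Xi_{m_0}]^2\le162k\,\mathrm{OPT}_k(X)^2$. ∎

### 6.3 Bound on the bias of the cells

In this subsection we condition on $S_{m_0}$ and write $n=m-m_0$. Let
$$a(x)=\max\{r(x),\,d_{m_0}(x)/\sqrt2\},\qquad \sigma=\sum_xa(x)^2=\mathrm{OPT}_k(X)+\Xi_{m_0}/2.$$
The function $a$ is $1$-Lipschitz, and $d_i(x)^2\le2a(x)^2$ for all $i\ge m_0$. Define two savings for each point:
$$\Lambda_1(x)=2a(x)^2-d_m(x)^2,\qquad \Lambda_2(x)=L^2a(x)^2-a(s(x))^2 .$$
Since $a(s(x))\le a(x)+d_m(x)$, we have $0\le\Lambda_1(x)\le\Lambda_2(x)$. Let $\Lambda_1$ and $\Lambda_2$ be their sums over $X$. Then
$$\Phi_m=2\sigma-\Lambda_1,\qquad \mathrm{OPT}_k(Z)\le\sum_x r(s(x))^2\le L^2\sigma-\Lambda_2. \tag{6}$$

For $z\in S_m$, let $P_z=\{x:s(x)=z\}$ be its cell and $\mu_z$ the centroid of that cell. The *bias* of the sample is $B=\sum_z|P_z|\,\|\mu_z-z\|^2$.

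**Lemma 6.2.** $\displaystyle \mathbb E[B]\le\Big(1+\frac{m_0}{2n}\Big)\sigma+\frac16\,\mathbb E[\Lambda_1]+0.55\,\mathbb E[\Lambda_2].$

*Proof.* For $z\in S_m$, define
$$Q_z=\{x\in P_z:a(z)>2a(x)\},\qquad G_z=\big(\mathrm{cost}(Q_z,\{z\})-2\,\mathrm{OPT}_1(Q_z)\big)^+ .$$
Call a point $x$ *close* at time $i$ if $d_i(x)^2\le a(x)^2/2$. A close point stays close. Let $\Theta$ be the sum of $a(x)^2$ over the points that are close at time $m$, and let $\mathcal E$ be the event $\Phi_m\ge\sigma/2$. We prove two inequalities:
$$2B-\Phi_m+3\Theta\le\tfrac13\Lambda_1+1.1\Lambda_2+\mathbf 1_{\mathcal E}\sum_zG_z, \tag{7}$$
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_zG_z\Big]\le\frac{m_0\sigma}n+\mathbb E[\Lambda_1]+3\,\mathbb E[\Theta]. \tag{8}$$
Since $\Phi_m+\Lambda_1=2\sigma$, they imply the lemma.

**Proof of (7).** First suppose that $\mathcal E$ holds. By (1) and $\mathrm{OPT}_1(P_z)\ge\mathrm{OPT}_1(Q_z)$,
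$$2B-\Phi_m=\sum_z\big(\mathrm{cost}(P_z,\{z\})-2\,\mathrm{OPT}_1(P_z)\big)\le\sum_zG_z+\sum_{x\notin Q_{s(x)}}d_m(x)^2 .$$
We compare the remaining terms point by point.

* A close point contributes at most $3.5a(x)^2$ to the left side. It has $\Lambda_1(x)\ge\frac32a(x)^2$. As $(1+1/\sqrt2)^2=L^2/2$, it also has $\Lambda_2(x)\ge\frac12L^2a(x)^2$. So it contributes at least $3.7a(x)^2$ to the right side.
* Any other point $x\notin Q_{s(x)}$ contributes at most $2a(x)^2\le1.1(L^2-4)a(x)^2\le1.1\Lambda_2(x)$.
* All remaining points contribute nothing to the left side.

If $\mathcal E$ fails, then $B\le\Phi_m<\sigma/2$ and $\Theta\le\sigma$, so the left side of (7) is at most $3.5\sigma$. Also $\Lambda_1\ge\frac32\sigma$ and $\Lambda_2\ge L^2\sigma-(\sqrt\sigma+\sqrt{\Phi_m})^2\ge\frac12L^2\sigma$. So the right side is at least $3.7\sigma$.

**Proof of (8).** Every $x\in Q_z$ satisfies
$$a(z)/2<a(z)-a(x)\le d_m(x)\le\sqrt2\,a(x)<a(z)/\sqrt2 .$$
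In particular, $G_z\le|Q_z|\,a(z)^2/2$. Keep only those terms of $R_m$ in which $x$ and $y$ lie in the same set $Q_z$. By (1),
$$R_m\ge\sum_z\frac{a(z)^2}4\,|Q_z|\,G_z\ge\frac12\sum_zG_z^2 .$$
For $m_0\le i<m$, we have $R_i\ge R_m$ and $\Phi_i\le2\sigma$. Summing (5) over these $i$ gives
$$\frac n{4\sigma}\,\mathbb E\Big[\sum_zG_z^2\Big]\le\mathbb E[\Phi_{m_0}-\Phi_m]\le\mathbb E[\Lambda_1]. \tag{9}$$
We now split the centers into two classes.

*Case 1: centers that lie in $S_{m_0}$ or were already close just before they were drawn.* While $\Phi_i\ge\sigma/2$, a point $z$ that is close at time $i$ is drawn next with probability at most $a(z)^2/\sigma$. So the expected number of centers in this class, counted only on $\mathcal E$, is at most $m_0+n\,\mathbb E[\Theta]/\sigma$. Use
$$G_z\le\frac\sigma n+\frac n{4\sigma}G_z^2$$
together with (9). This class contributes at most $m_0\sigma/n+\mathbb E[\Theta]+\mathbb E[\Lambda_1]$.

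*Case 2: all other centers.* Fix a point $z$ that is not close at time $i$, where $m_0\le i<m$, and let
$$U=\{x:\ a(z)>2a(x),\ \|x-z\|\le d_i(x)\}.$$
If $z$ is drawn next, then $Q_z\subseteq U$, and so $G_z\le\mathrm{cost}(U,S_i)$. Given $S_i$, the expected contribution of this draw is therefore at most
$$\frac{d_i(z)^2}{\Phi_i}\,\mathrm{cost}(U,S_i)\le2a(z)^2\cdot\Pr[\text{the next center lies in }U\mid S_i].$$
Every $x\in U$ has $\|x-z\|^2\le2a(x)^2<a(z)^2/2$. So a center in $U$ makes $z$ close. A point becomes close at most once. Summing over $i$ and $z$, this class contributes at most $2\,\mathbb E[\Theta]$.

Adding the two cases gives (8). ∎

### 6.4 Proof of Theorem 1.3

Let $\lambda=L\sqrt\beta$ and $m_0=\lceil k^{1/3}m^{2/3}\rceil$, so that $4k\le m_0\le m/2$. For $z\in S_m$, let $c$ be the nearest point of $C$ to $z$. Then
$$\mathrm{cost}(P_z,\{c\})=\mathrm{cost}(P_z,\{z\})+2|P_z|\langle\mu_z-z,z-c\rangle+|P_z|\,\|z-c\|^2 .$$
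Apply $2\langle u,w\rangle\le\lambda\|u\|^2+\|w\|^2/\lambda$ and sum over $z$:
$$\mathrm{cost}(X,C)\le\Phi_m+\lambda B+(1+1/\lambda)\,\mathrm{cost}(Z,C).$$
Note that $(1+1/\lambda)\beta=\lambda(1+\lambda)/L^2$ and $2+\lambda+\lambda(1+\lambda)=\rho(\beta)$. Conditionally on $S_{m_0}$, (6) and Lemma 6.2 give
$$\mathbb E[\mathrm{cost}(X,C)]\le\Big(\rho(\beta)+\frac{\lambda m_0}{2n}\Big)\sigma+\Big(\frac\lambda6-1\Big)\mathbb E[\Lambda_1]-\lambda\Big(\frac{1+\lambda}{L^2}-0.55\Big)\mathbb E[\Lambda_2].$$

The last two terms have a non-positive sum. If $\lambda\le6$, each is non-positive, because $(1+\lambda)/L^2\ge(1+L)/L^2>0.58$. If $\lambda>6$, this follows from $(1+\lambda)/L^2>1$ and $\Lambda_1\le\Lambda_2$.

Finally, $\lambda\le\rho(\beta)$ and $m_0/n=O((k/m)^{1/3})$. By Lemma 6.1, $\mathbb E[\sigma]\le(1+9(k/m)^{1/3})\,\mathrm{OPT}_k(X)$. Taking the expectation over $S_{m_0}$ proves the theorem. ∎
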